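# The Price of Resilience for Memoryless Relative-State Vector Consensus in Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much accuracy vector consensus in $\mathbb R^d$ must give up when a neighborhood of $N$ agents may contain $F$ Byzantine agents, where $N/(d+1)\le F<N/2$. We consider all deterministic memoryless update rules that use relative states and reach agreement on one simple fault-free network. The error of a rule is the distance of the normal states from their initial convex hull, divided by the diameter of that hull, in the worst case over time-varying networks of any size. We prove that the optimal error is $\Theta(\sqrt{dF/N})$ and is never below $1/4$. The coordinate-partition algorithm of Abbas, Shabbir, Li, and Koutsoukos attains this order, and we prove their accuracy conjecture in sharp form. The price is paid even when nobody attacks. If $dF/N\ge40$, every rule that merely keeps the states uniformly bounded under attack has error $\Omega(\sqrt{dF/N})$ in networks with no adversary. The lower bounds follow from a structure theorem: every rule with finite attack-free error is dominated, for all attack sizes at once, by a rule that discards extreme values along a fixed set of directions.

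## I. Introduction

Suppose that agents with states in $\mathbb R^d$ repeatedly observe their neighbors and try to agree on a point, while up to $F$ of the $N$ agents in each neighborhood report arbitrary values. Ideally, the normal agents never leave the convex hull $\mathcal C$ of their initial states. Scalar states can be protected by discarding extreme values [2]. For vectors, algorithms based on safe points need at least $N>(d+1)F$ [3]–[6], which is out of reach in high dimensions.

Abbas, Shabbir, Li, and Koutsoukos [1] proposed exchanging accuracy for resilience. Their *Resilient Bounded Consensus (RBC)* algorithm splits the coordinates into blocks and computes a safe point in each block. They conjectured that the states then stay within $\sqrt{d/2}$ diameters of $\mathcal C$, and they suggested exploring other approaches to the trade-off. The underlying question is: *what is the best accuracy that any local rule can offer at a given resilience?*

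Earlier results on relaxed safety do not answer this question. Xiang and Vaidya [7] showed that on complete graphs a constant slack does not improve resilience, whereas a slack proportional to the distances between inputs does. More recently, dimension-free error bounds were obtained for a single aggregation step with $N>2F$ [8], and for an iterative algorithm on complete networks with $N>3F$ [9]. In [9], the states contract in every round, which limits their total drift. A general time-varying network offers no such contraction.

We answer the question, up to an absolute constant, for deterministic memoryless rules that use relative states and agree on a fault-free complete graph with one follower. No continuity or convexity is assumed. The error is measured in diameters of $\mathcal C$, in the worst case over time-varying networks with any number of agents, and $F<N/2$. Our contributions are the following.

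- We show that every such rule with finite attack-free error is dominated by a *directional trimming* rule (Theorem IV.3). This identifies the best achievable safety regions, independently of how their size is measured.

- We prove that the optimal error is $\Theta(\sqrt{dF/N})$ when $N\le(d+1)F$, and that it jumps from $0$ to at least $1/4$ at this threshold (Theorem V.4). RBC is optimal up to a constant factor along the entire curve. The upper bound is a sharp form of the conjecture in [1] (Theorem III.2).

- We show that resilience costs accuracy even without an attack (Theorem V.5). If $dF/N\ge40$, any rule whose states stay bounded under attack, uniformly over networks, has error at least $\frac1{13}\sqrt{dF/N}$ when all agents are normal. A rule can be both bounded under attack and exact without attack if and only if $N>dF$.

The closest structural results are those of Nowak and Rybicki [10], who relate the fault threshold for a *prescribed* notion of convexity to its Helly number, and Boltyanski's theory of $H$-convex sets [11]. Here no convexity is prescribed, and we extract one from the rule itself. Jia [12] proves a rigidity theorem of a similar flavor for one-shot aggregation, under the different hypothesis of strategyproofness.

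Section II gives the model, and Section III introduces directional trimming. Section IV proves the structure theorem, and Section V derives the trade-off. Section VI works through two examples, and Section VII concludes.

## II. Preliminaries

Throughout, $d\ge2$, $N\ge3$, and $F$ is an integer with $0\le F<N/2$. We write $B$ for the closed Euclidean unit ball. For a compact convex set $C$, let $\mu(C)$ be its diameter, $\delta(x,C)$ the distance from $x$ to $C$, and $h_C(u)=\max_{c\in C}\langle u,c\rangle$. For $\mathcal B\supseteq C$, the Hausdorff distance is $\delta(\mathcal B,C)=\sup_{b\in\mathcal B}\delta(b,C)$. A *convex body* is a compact convex set with nonempty interior.

A set of vectors is *positively spanning* if its nonnegative combinations fill $\mathbb R^d$. A *positive circuit* is a minimal linearly dependent set that has a linear dependence with all coefficients positive. We use the following standard consequences of the theorems of Steinitz, Carathéodory, and Farkas [11], [13].

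**Fact II.1.**

(a) If $W$ is not positively spanning, some $y\ne0$ satisfies $\langle w,y\rangle\le0$ for all $w\in W$. If $W$ is positively spanning, it has a positively spanning subset with at most $2d$ elements.

(b) A nonzero nonnegative combination of elements of $W$ is a positive combination of linearly independent elements of $W$.

(c) If a finite system $\langle u,y\rangle\le q_u$, indexed by unit vectors $u$, is infeasible, then the subsystem indexed by some positive circuit is infeasible.

*Executions.* A network has finitely many normal and adversarial agents. In an *$F$-execution*, at each time $t$ each normal agent observes an ordered list of $N-1$ other agents, of which at most $F$ are adversarial. The lists may change arbitrarily with $t$. Adversaries send arbitrary values, possibly different ones to different agents. A $0$-execution is called *attack-free*.

**Definition (Rule).** A *rule* is a sequence of maps $f_t:(\mathbb R^d)^N\to\mathbb R^d$. A normal agent with state $z_1$ that observes $z_2,\dots,z_N$ at time $t$ moves to $f_t(z_1,\dots,z_N)$. We require two properties.

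- **(A1) Relative states.** $f_t(z_1+v,\dots,z_N+v)=f_t(z_1,\dots,z_N)+v$ for all $v\in\mathbb R^d$.
- **(A2) Agreement.** Let $N$ normal agents observe one another, and let one more normal agent observe $N-1$ of them, with all lists ordered by label. If this network is started at any time from any states, all pairwise distances tend to zero.

Requiring agreement on more networks, or under attack, only shrinks this class. Our lower bounds therefore apply under all such requirements.

**Definition (Reach and error).** Let $\mathcal R_F^t(X)$ be the set of states held by normal agents at time $t$, over all $F$-executions whose normal initial states lie in $X$. Put $\mathcal R_F(X)=\bigcup_t\mathcal R_F^t(X)$. A rule is *$F$-bounded* if $\mathcal R_F(B)$ is bounded. Its *error* $\Delta_F$ is the least $\Delta\ge0$ such that
$$
\delta(x_i(t),\mathcal C)\le\Delta\,\mu(\mathcal C)
$$
for every normal state $x_i(t)$ in every $F$-execution, where $\mathcal C$ is the convex hull of the normal initial states. If no such $\Delta$ exists, then $\Delta_F=\infty$.

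Clearly $\Delta_0\le\Delta_F$, and a rule with $\Delta_F<\infty$ is $F$-bounded. For $F\ge1$, we set
$$
k=\lceil N/F\rceil-2,\qquad\text{so that}\qquad (k+1)F<N\le(k+2)F. \tag{1}
$$
This is the largest block size permitted in [1]. Since $k\ge1$, we have
$$
dF/N<d/k\le3dF/N. \tag{2}
$$

## III. Directional Trimming in $\mathbb R^d$

We first describe a family of rules that includes a version of RBC. We then bound the error of RBC.

### A. Trimming Profiles

**Definition (Profile).** A *profile* $(H,\tau)$ consists of a positively spanning set $H$ of unit vectors and integers $0\le\tau(u)<N/2$, for $u\in H$, such that
$$
\sum_{u\in U}\tau(u)<N\quad\text{for every positive circuit }U\subseteq H. \tag{3}
$$
We write $H_F=\{u\in H:\tau(u)\ge F\}$, so that $H_0=H$.

Following Boltyanski [11], define
$$
\operatorname{conv}_{H_F}(C)=\{y:\langle u,y\rangle\le h_C(u)\text{ for all }u\in H_F\}.
$$
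This is all of $\mathbb R^d$ if $H_F$ is empty. The rule associated with a profile discards the $\tau(u)$ most extreme values in direction $u$.

> **Algorithm 1: Directional trimming for a normal agent**
>
> **Given** a profile $(H,\tau)$, in each iteration:
> 1. Collect the neighborhood states $z_1,\dots,z_N$.
> 2. For $u\in H$, let $q_u$ be the $(\tau(u)+1)$-th largest of $\langle u,z_1\rangle,\dots,\langle u,z_N\rangle$.
> 3. Let $S=\{y:\langle u,y\rangle\le q_u\text{ for all }u\in H\}$.
> 4. Move to the point of $S$ nearest to $\frac1N\sum_jz_j$.

**Proposition III.1.** *For every profile, Algorithm 1 is a rule with $\Delta_0<\infty$. It satisfies $\mathcal R_F(C)\subseteq\operatorname{conv}_{H_F}(C)$ for every $F$ and every compact convex set $C$.*

*Proof.* At most $\tau(u)$ of the inputs violate the constraint indexed by $u$. By (3), the constraints indexed by any positive circuit are all satisfied by some input. Fact II.1(c) shows that every finite subsystem is feasible. A finite positively spanning subset of $H$ defines a compact set, so $S$ is nonempty by compactness. As $S$ is closed and convex, step 4 is well defined.

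Both $S$ and the mean translate with the inputs, which gives (A1). The output does not depend on the order of the inputs, so the $N$ agents in (A2) have a common state $p$ after one step. For the input $(x,p,\dots,p)$ we have $p\in S$, because $\tau(u)\le N-2$. Projection onto $S$ is nonexpansive, so the output is within $\|x-p\|/N$ of $p$. Thus the $N$ agents stay at $p$ and the last agent converges to $p$. This gives (A2).

In an $F$-execution, if $u\in H_F$, then $q_u\le\langle u,z_j\rangle$ for some normal input $z_j$. Hence the maximum of $\langle u,x_i(t)\rangle$ over normal agents never increases, which proves the inclusion. Finally, for $c\in C$ we have $\operatorname{conv}_H(C)\subseteq c+\mu(C)\operatorname{conv}_H(B)$, and $\operatorname{conv}_H(B)$ is bounded. Therefore $\Delta_0<\infty$. ∎

### B. Accuracy of Coordinate Partitioning

Let $F\ge1$, and partition the coordinates into $m$ blocks of size at most $k$. Let $H$ consist of the unit vectors supported in a single block, and let $\tau\equiv F$. A circuit lies within one block and so has at most $k+1$ elements. By (1), this is a profile.

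The resulting rule is RBC with unit step size and a particular choice of point in each closed safe region. Its hull is the region of [1],
$$
\operatorname{conv}_H(C)=C^1\times\dots\times C^m,
$$
where a superscript $\ell$ denotes projection onto block $\ell$.

**Theorem III.2.** *For every partition into $m$ nonempty blocks and every compact convex set $C$,*
$$
\delta(C^1\times\dots\times C^m,\,C)\le\frac{m-1}{\sqrt{2m}}\,\mu(C).
$$
*The constant is best possible for every partition.*

*Proof.* Let $b$ belong to the product. Choose $p_1,\dots,p_m\in C$ with $p_\ell^\ell=b^\ell$, and let $z\in C$ be their mean.

If vectors $y_1,\dots,y_m$ sum to zero, then $\|y_\ell\|^2\le(m-1)\sum_{j\ne\ell}\|y_j\|^2$ by Cauchy–Schwarz. This rearranges to Samuelson's inequality [14], $\|y_\ell\|^2\le\frac{m-1}m\sum_j\|y_j\|^2$. Apply it to $y_j=p_j^\ell-z^\ell$ and sum over $\ell$:
$$
\|b-z\|^2\le\frac{m-1}m\sum_j\|p_j-z\|^2
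=\frac{m-1}{m^2}\sum_{i<j}\|p_i-p_j\|^2
\le\frac{(m-1)^2}{2m}\mu(C)^2.
$$

For sharpness when $m\ge2$, take one unit vector in each block. Let $C$ be their convex hull and $b$ their sum. Then $\mu(C)=\sqrt2$ and $\delta(b,C)=(m-1)/\sqrt m$. ∎

For $m=d$, the constant is $(d-1)/\sqrt{2d}<\sqrt{d/2}$. This proves the conjecture of [1], with the constant that was computed there for symmetric point sets.

## IV. Reduction of Resilient Bounded Consensus to Trimming

In this section we fix an arbitrary rule with $\Delta_0<\infty$ and show that trimming does at least as well.

### A. Reachable States

The sets $\mathcal R_F^t(X)$ are increasing in $X$, and $\mathcal R_F^0(X)=X$. By (A1),
$$
\mathcal R_F^t(X+v)=\mathcal R_F^t(X)+v. \tag{4}
$$

**Lemma IV.1.** *If $z_1\in\mathcal R_F^t(X)$ and at most $F$ of $z_2,\dots,z_N$ lie outside $\mathcal R_F^t(X)$, then $f_t(z_1,\dots,z_N)\in\mathcal R_F^{t+1}(X)$. Moreover, $\mathcal R_F^t(X)\subseteq\mathcal R_F^{t+1}(X)$.*

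*Proof.* For each $j$ with $z_j\in\mathcal R_F^t(X)$, choose an $F$-execution starting in $X$ in which a normal agent $a_j$ has state $z_j$ at time $t$. Run disjoint copies of these executions side by side. At time $t$, change only the list of $a_1$. Its $j$-th input comes from $a_j$ if that agent was defined, and otherwise from an adversary sending $z_j$. This proves the first claim.

Since $\Delta_0<\infty$, normal agents that all start at $z$ stay there in an attack-free execution. Thus $f_t(z,\dots,z)=z$ for all $t$, and the second claim follows from the first. ∎

The error was defined using all visited states. The next result shows that using only consensus points gives the same quantity.

**Proposition IV.2.** *Suppose a normal agent visits $p$ in an $F$-execution. Then there is an $F$-execution, with the same set of normal initial states, in which all normal agents converge to $p$. For every $\epsilon>0$, it has a time after which any attack-free continuation keeps all normal agents within $\epsilon$ of $p$.*

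*Proof.* Run $N$ copies of the execution until one agent in each copy is at $p$. From then on, let these $N$ agents observe one another, so that they stay at $p$. Let every other normal agent observe $N-1$ of them. By (A2), all converge to $p$.

For any $\eta>0$, the states eventually lie in $p+\eta B$. By Lemma IV.1, any attack-free continuation keeps them in $\mathcal R_0(p+\eta B)\subseteq p+(1+2\Delta_0)\eta B$. ∎

### B. The Structure Theorem

Reachable sets need not be convex or closed. However, (4) forces them to grow in a Lipschitz manner as the initial set is dilated, and we can differentiate to find the trimming directions.

**Theorem IV.3.** *For every rule with $\Delta_0<\infty$, there is a profile $(H,\tau)$ such that*
$$
\operatorname{int}\operatorname{conv}_{H_F}(C)\subseteq\mathcal R_F(C) \tag{5}
$$
*for every $0\le F<N/2$ and every convex body $C$. If the rule is $F$-bounded, then $H_F$ is positively spanning.*

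*Proof.* **Step 1: The directions.** For each $F$ and each convex body $C$ with $0\in\operatorname{int}C$, define
$$
\rho(p)=\rho_{F,C}(p)=\inf\{r>0:p\in\mathcal R_F(rC)\}.
$$
This function is finite and nonnegative, and $\rho(0)=0$. By monotonicity,
$$
\rho(p)<r\ \Longrightarrow\ p\in\mathcal R_F(rC)\ \Longrightarrow\ \rho(p)\le r. \tag{6}
$$
If $v\in sC$ with $s>0$, then $rC+v\subseteq(r+s)C$. Hence (4) gives
$$
\rho(p+v)\le\rho(p)+s. \tag{7}
$$
Since $C$ contains a ball about the origin, $\rho$ is Lipschitz. By Rademacher's theorem [15], it is differentiable almost everywhere. By (7), each of its gradients $g$ satisfies $h_C(g)\le1$.

Let $H$ be the set of all vectors $g/\|g\|$, where $g$ is a nonzero gradient of some $\rho_{F,C}$ at a point of differentiability. Let $\tau(u)$ be the largest $F<N/2$ for which $u$ arises in this way.

**Step 2: The inclusion.** By (4), we may assume $0\in\operatorname{int}C$. Let $y\in\operatorname{conv}_{H_F}(C)$. Every gradient $g$ of $\rho=\rho_{F,C}$ is zero or has its direction in $H_F$, so
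$$
\langle g,y\rangle\le h_C(g)\le1.
$$
By Fubini's theorem, for almost every $x$ the function $\rho$ is differentiable at almost every point of the line $x+\mathbb Ry$. Integration gives $\rho(x+\lambda y)\le\rho(x)+\lambda$ for $\lambda\ge0$. Letting $x\to0$, we get $\rho(\lambda y)\le\lambda$. By (6), $\lambda y\in\mathcal R_F(C)$ whenever $0\le\lambda<1$. Every interior point of the hull has this form, which proves (5).

Suppose $H_F$ is not positively spanning, and take $y$ from Fact II.1(a). Then $sy+B\subseteq\operatorname{conv}_{H_F}(B)$ for all $s\ge0$, so $\mathcal R_F(B)$ is unbounded by (5). This proves the last assertion. With $F=0$, it also shows that $H$ is positively spanning.

**Step 3: The circuit condition.** We adapt the usual argument in which one execution is explained by several different sets of adversaries [3], [10].

Suppose $u_1,\dots,u_n\in H$ form a positive circuit, and the numbers $\tau_i=\tau(u_i)$ have sum at least $N$. Each $u_i$ is the direction of a nonzero gradient
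$$
g_i=\nabla\rho_i(p_i),\qquad \rho_i=\rho_{\tau_i,C_i}.
$$
Thus $\sum_i\lambda_ig_i=0$ for some $\lambda_i>0$. Also $r_i=\rho_i(p_i)>0$, since a gradient vanishes at a minimum.

Any $n-1$ of the $g_i$ are linearly independent. We can therefore choose $z_1,\dots,z_n$ with
$$
\langle g_i,z_j\rangle=-2\qquad(i\ne j).
$$
For all sufficiently small $\epsilon>0$, differentiability gives $\rho_i(p_i+\epsilon z_j)<r_i-\epsilon$ for $i\ne j$. Put $X_i=(r_i-\epsilon)C_i-p_i$. By (4), (6), and Lemma IV.1, there is a time $T$ such that
$$
\epsilon z_j\in\mathcal R^T_{\tau_i}(X_i)\qquad(i\ne j).
$$

Split $N$ agents into groups $V_1,\dots,V_n$, possibly empty, with $|V_j|\le\tau_j$. At time $T$, place group $V_j$ at $\epsilon z_j$. From then on, let all $N$ agents follow the rule on the complete graph. Induction on $t$ using Lemma IV.1 gives two facts for all $t\ge T$.

1. For each $i$, every agent outside $V_i$ has its state in $\mathcal R^t_{\tau_i}(X_i)$. Indeed, its only inputs that can lie outside this set are the at most $\tau_i$ inputs from $V_i$.
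2. Every state lies in $\mathcal R_0^t(\{\epsilon z_1,\dots,\epsilon z_n\})$. Since $\Delta_0<\infty$, its norm is at most $L\epsilon$, with $L$ independent of $\epsilon$ and $t$.

By (A2), at some time all pairwise distances are at most $\epsilon^2$. Let $x$ be one of the states at that time. For each $i$, let $y_i$ be the state of an agent outside $V_i$, which exists because $\tau_i<N$. The first fact gives $\rho_i(p_i+y_i)\le r_i-\epsilon$. The second fact and differentiability at $p_i$ then give $\langle g_i,y_i\rangle\le-\epsilon+o(\epsilon)$. Since $\|x-y_i\|\le\epsilon^2$,
$$
0=\sum_i\lambda_i\langle g_i,x\rangle\le-\epsilon\sum_i\lambda_i+o(\epsilon).
$$
This is impossible for small $\epsilon$, so (3) holds. ∎

Proposition III.1 and Theorem IV.3 together give the domination claimed in the introduction. From any convex body and for any attack size, every state reachable under the trimming rule lies in the closure of the states reachable under the original rule.

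We record one consequence. If $\Delta_F<\infty$, then every compact convex set $C$, even one with empty interior, satisfies
$$
\delta(\operatorname{conv}_{H_F}(C),C)\le\Delta_F\,\mu(C). \tag{8}
$$
Indeed, each $y\in\operatorname{conv}_{H_F}(C)$ is interior to $\operatorname{conv}_{H_F}(C+\epsilon B)$. By (5), $\delta(y,C)\le\epsilon+\Delta_F(\mu(C)+2\epsilon)$, and we let $\epsilon\to0$.

## V. Analysis of the Resilience-Accuracy Trade-off

### A. Directions Missed by a Profile

A rule is inaccurate if some direction is far from all of its trimming directions.

**Lemma V.1.** *Consider a rule with $\Delta_0<\infty$ and its profile from Theorem IV.3. Suppose a unit vector $v$ and a number $0<\gamma<1$ satisfy $\langle u,v\rangle\le\gamma$ for all $u\in H_F$. Then $4\Delta_F^2\ge\gamma^{-2}-1$.*

*Proof.* We may assume $\Delta_F<\infty$. Let $C=B\cap v^\perp$ and $s=\sqrt{\gamma^{-2}-1}$. For $u\in H_F$,
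$$
\langle u,sv\rangle\le\sqrt{1-\langle u,v\rangle^2}=h_C(u).
$$
Thus $sv\in\operatorname{conv}_{H_F}(C)$. Since $\delta(sv,C)=s$ and $\mu(C)=2$, the claim follows from (8). ∎

We now find such directions in two ways. The first applies as soon as circuits of full size are forbidden.

**Lemma V.2.** *Let $U$ be a set of unit vectors containing no positive circuit with $d+1$ elements. Then some unit vector $v$ satisfies $\langle u,v\rangle\le2/\sqrt5$ for all $u\in U$.*

*Proof.* Suppose not. For $j=1,\dots,d$, we construct linearly independent $u_1,\dots,u_j\in U$, with span $L_j$, and a unit vector $c_j\in L_j$ such that
$$
w\in L_j,\quad\langle u_i,w\rangle\ge0\ \ (i\le j)
\quad\Longrightarrow\quad
\|w\|\le\sqrt2\,\langle c_j,w\rangle. \tag{9}
$$
Start with any $u_1\in U$ and $c_1=u_1$.

Given the construction for $j<d$, take a unit vector $b_0\perp L_j$. By assumption, some $u_{j+1}\in U$ satisfies $\langle u_{j+1},b_0-2c_j\rangle>2$. Write
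$$
u_{j+1}=-\beta c_j+\xi+\alpha b,
$$
where $\xi\in L_j$ is orthogonal to $c_j$, $b\perp L_j$ is a unit vector, and $0\le\alpha\le1$. Then $2\beta+\alpha>2$. As $\beta\le1$, this forces $\alpha>0$, so $u_{j+1}\notin L_j$. It also gives
$$
\|\xi\|^2=1-\alpha^2-\beta^2\le\alpha-\tfrac54\alpha^2\le(1-\alpha)^2,
$$
where the last inequality is $(1-\frac32\alpha)^2\ge0$. Hence $\beta-\|\xi\|\ge\alpha/2$.

Let $w+sb$, with $w\in L_j$, have nonnegative inner product with $u_1,\dots,u_{j+1}$. Put $\omega=\langle c_j,w\rangle$. By (9), $\omega\ge0$ and $\|w-\omega c_j\|\le\omega$. The inequality for $u_{j+1}$ gives
$$
\alpha s\ge\beta\omega-\langle\xi,w\rangle\ge(\beta-\|\xi\|)\,\omega\ge\alpha\omega/2.
$$
Therefore $\|w+sb\|^2\le2\omega^2+s^2\le(\omega+s)^2$. This is (9) for $j+1$, with $c_{j+1}=(c_j+b)/\sqrt2$.

Finally, choose $u=-\beta c_d+\xi$ in $U$ with $\xi\perp c_d$ and $\beta>2/\sqrt5$, so that $\beta>\|\xi\|$. Let $w_1,\dots,w_d$ be the basis dual to $u_1,\dots,u_d$. Applying (9) to each $w_i$ gives
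$$
\langle u,w_i\rangle\le-(\beta-\|\xi\|)\langle c_d,w_i\rangle<0.
$$
All coordinates of $u$ in the basis $u_1,\dots,u_d$ are thus negative. So $\{u,u_1,\dots,u_d\}$ is a positive circuit, a contradiction. ∎

The second way shows that the directions needed for $F$-boundedness constrain *every* direction of the profile, including those with $\tau(u)=0$. The proof borrows penalized least squares from Gaussian model selection [16].

**Lemma V.3.** *Let $(H,\tau)$ be a profile, let $F\ge1$, and suppose $H_F$ is positively spanning. For $u\in H$, let $j(u)$ be the largest integer with $\tau(u)+j(u)F<N$. Then there is a unit vector $v$ such that*
$$
\langle u,v\rangle^2\le\frac{20\,j(u)}d\qquad\text{for all }u\in H.
$$

*Proof.* Choose a positively spanning set $W\subseteq H_F$ with $|W|\le2d$. For $I\subseteq W$, let $P_I$ be the orthogonal projection onto the span of $I$.

Let $u\in H$. By Fact II.1(b), $-u$ is a positive combination of a linearly independent set $I\subseteq W$. Independence implies $u\notin I$, and $I\cup\{u\}$ is a positive circuit. By (3), $|I|\le j(u)$. Since $|\langle u,v\rangle|\le\|P_Iv\|$, it suffices to find a unit vector $v$ with
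$$
\|P_Iv\|^2\le20|I|/d\qquad\text{for all }I\subseteq W. \tag{10}
$$

Let $g$ be a standard Gaussian vector in $\mathbb R^d$. Choose $J\subseteq W$ to maximize
$$
\|P_Jg\|^2-18|J|,
$$
breaking ties in a fixed order. Put $y=g-P_Jg$ and $Q=\|P_Jg\|^2$. For every $I\subseteq W$, maximality gives
$$
\|P_Iy\|^2\le\|P_{I\cup J}\,y\|^2=\|P_{I\cup J}\,g\|^2-\|P_Jg\|^2\le18|I|. \tag{11}
$$

It remains to show that $y$ can be long. Comparing $J$ with the empty set gives $Q\ge18|J|$, and hence $Q/18\le\frac49Q-7|J|$. For a fixed set $I$ of rank $r$, the chi-square moment formula gives $\mathbb E\exp(\frac49\|P_Ig\|^2)=3^r\le3^{|I|}$. Therefore
$$
\mathbb E\exp(Q/18)\le\sum_{I\subseteq W}\mathbb E\exp\!\left(\tfrac49\|P_Ig\|^2-7|I|\right)\le(1+3e^{-7})^{2d}.
$$
By Jensen's inequality, $\mathbb EQ\le108e^{-7}d<d/10$. Thus $\mathbb E\|y\|^2=d-\mathbb EQ>9d/10$. Fix an outcome with $\|y\|^2\ge9d/10$. By (11), $v=y/\|y\|$ satisfies (10). ∎

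### B. Accuracy Under Attack

**Theorem V.4.** *Let $1\le F<N/2$, let $k$ be as in (1), and let $\Delta_F^*$ be the infimum of $\Delta_F$ over all rules satisfying (A1) and (A2). If $N>(d+1)F$, then $\Delta_F^*=0$. Otherwise, with $m=\lceil d/k\rceil$,*
$$
\max\left\{\frac14,\ \frac1{20}\sqrt{\frac dk}\right\}
\le\Delta_F^*\le\frac{m-1}{\sqrt{2m}}<\sqrt{\frac d{2k}}.
$$
*In particular, $\Delta_F^*=\Theta(\sqrt{dF/N})$ when $N\le(d+1)F$, with absolute constants.*

*Proof.* The upper bounds follow from Proposition III.1 and Theorem III.2, using $m-1<d/k$. If $N>(d+1)F$, then $k\ge d$ and one block suffices.

Now let $N\le(d+1)F$, so that $k<d$, and take a rule with $\Delta_F<\infty$. Theorem IV.3 supplies a profile in which $H_F$ is positively spanning. By (3), every positive circuit in $H_F$ has at most $k+1\le d$ elements. Lemmas V.2 and V.1 give
$$
4\Delta_F^2\ge\tfrac14.
$$
For $u\in H_F$ we have $j(u)\le k$. Lemmas V.3 and V.1 give
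$$
4\Delta_F^2\ge\frac d{20k}-1,
$$
which is trivial if $d\le20k$. Averaging these two inequalities with weights $4/5$ and $1/5$ yields $4\Delta_F^2\ge d/(100k)$. The last statement follows from (2). ∎

Coordinate partitioning is therefore within a factor of $15$ of the best rule for all $d$, $N$, and $F$. It is within a factor of $2$ when $d/2\le k<d$.

### C. Accuracy Without Attack

One might hope for a rule that is accurate when all agents are normal and loses accuracy only when attacked. The next theorem rules this out when $dF/N$ is large. It assumes only boundedness under attack, with no restriction on the size of the bound.

**Theorem V.5.** *Let $1\le F<N/2$, and consider rules satisfying (A1) and (A2).*

*(a) If $dF/N\ge40$, every $F$-bounded rule has*
$$
\Delta_0\ge\frac1{13}\sqrt{\frac{dF}N}.
$$

*(b) An $F$-bounded rule with $\Delta_0=0$ exists if and only if $N>dF$.*

*Proof.* For (a), we may assume $\Delta_0<\infty$. By Theorem IV.3, the rule has a profile in which $H_F$ is positively spanning. Every $u\in H=H_0$ has $j(u)<N/F$. Apply Lemma V.3, and then Lemma V.1 with attack size zero:
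$$
4\Delta_0^2\ge\frac{dF}{20N}-1\ge\frac{dF}{40N}.
$$
Since $160<13^2$, this proves (a).

For (b), suppose the rule is $F$-bounded and $\Delta_0=0$. By Lemma V.1, $H$ is dense in the unit sphere. The positively spanning set $H_F$ contains a basis $w_1,\dots,w_d$. By density, some $u\in H$ has all coordinates negative in this basis. Then $\{u,w_1,\dots,w_d\}$ is a positive circuit, and (3) gives $dF<N$.

Conversely, let $N>dF$. Take $H$ to be the whole unit sphere, with $\tau=F$ on the $2d$ signed coordinate vectors and $\tau=0$ elsewhere. A circuit that contains two opposite vectors consists of just that pair, and its total in (3) is at most $2F$. Any other circuit contains at most $d$ signed coordinate vectors. So (3) holds. By Proposition III.1, Algorithm 1 stays in the convex hull without attack and in the axis-parallel bounding box under attack. ∎

The order in (a) is optimal, because coordinate partitioning has $\Delta_0\le\Delta_F=O(\sqrt{dF/N})$.

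**Corollary V.6.** *Consider an $F$-bounded rule with $F\ge1$.*

*(a) If every $f_t$ returns a point in the convex hull of its inputs, then $N>dF$.*

*(b) If $\Delta_0<\infty$ and every $f_t$ commutes with rotations, then $N>(d+1)F$.*

*Proof.* In (a), $\Delta_0=0$, so Theorem V.5(b) applies. In (b), $\rho_{F,RC}(Rp)=\rho_{F,C}(p)$ for every rotation $R$. Hence the nonempty set $H_F$ constructed in Theorem IV.3 is the whole sphere. It contains a positive circuit with $d+1$ elements, and (3) applies. ∎

Part (a) covers any rule that moves to a geometric median, a medoid, or a minimum-diameter average. These aggregators have dimension-free guarantees for a single step [8]. When $N\le dF$, however, such a rule has no bound on its drift that is uniform over time-varying networks.

## VI. Numerical Illustration

First consider the parameters $d=3$ and $N=20$ of the simulation in [1]. Theorems V.4 and V.5 give the following.

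| $F$ | Optimal error $\Delta_F^*$ | Can an $F$-bounded rule be exact without attack? |
|---|---|---|
| $1$ to $4$ | $0$ | yes |
| $5,\,6$ | between $1/4$ and $1/2$ | yes |
| $7$ to $9$ | between $1/4$ and $2/\sqrt6$ | no |

For $F=6$ and two blocks, [1] reports a Hausdorff distance of $0.731$ for a hull of diameter about $1.55$. The bounds available there are $1.9$ and $1.13$, whereas Theorem III.2 gives about $0.78$.

The second example shows how error accumulates without adversaries. Take $N=3$ and $F=1$, so that coordinate partitioning is the coordinate-wise median. Let $d\ge4$, and write $\mathbf 1_A$ for the indicator vector of $A\subseteq\{1,\dots,d\}$. For distinct $a,b,c\in A$,
$$
\operatorname{median}\big(\mathbf 1_{A\setminus\{a\}},\mathbf 1_{A\setminus\{b\}},\mathbf 1_{A\setminus\{c\}}\big)=\mathbf 1_A.
$$
Start from the points $\mathbf 1_A$ with $|A|=2$, whose hull has diameter $2$. By Lemma IV.1 and Proposition IV.2, an attack-free execution converges to the all-ones vector. Its distance from the hull is $(d-2)/\sqrt d$, which is $4.9$ diameters when $d=100$. Theorem V.5 shows that, for large $d$, every $1$-bounded rule with $N=3$ has attack-free error of this order.

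## VII. Conclusion

For deterministic memoryless rules that use relative states and satisfy the agreement condition (A2), the best safety regions on time-varying networks are those of directional trimming. When $N/(d+1)\le F<N/2$, the optimal error has order $\sqrt{dF/N}$, and coordinate partitioning attains it. When $dF/N\ge40$, boundedness under attack already forces error of this order in attack-free executions.

Our bounds differ by a constant factor, and we have not determined whether partitioning is exactly optimal. The lower bounds allow arbitrarily many agents, and graphs that are disconnected for a finite initial period. They do not address fixed graphs, or agents that use additional memory, randomness, or absolute positions. The upper bounds hold in every execution, but convergence under attack requires separate connectivity conditions, such as those in [4].
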